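# Near-Instance-Optimal Unbiased Estimation of Transduced Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A transduced language model (TLM) is the distribution obtained by passing the output of a source language model through a transducer. Its prefix probabilities are sums over possibly infinite sets of source strings. Snæbjarnarson et al. (2026b) gave an estimator of these sums that is unbiased and halts with probability one, with no bound on its variance or expected cost. We give a beam-summing estimator that keeps both guarantees and has relative standard deviation at most a prescribed $\delta$, for every source, transducer, and target of positive probability. We also determine, for each instance and up to an absolute constant, the least expected number of source-model queries made by any estimator with this guarantee. When source strings have length at most $N$, our estimator is within a factor $O(1/\delta+\log N)$ of that minimum on every instance, and we prove that this factor is optimal. The bounds extend to unbounded lengths. If the length distribution has tail $O(n^{-\alpha})$ with $\alpha>1/2$, the expected cost is finite. This exponent is sharp, whereas the earlier estimator can have infinite expected cost for every $\alpha\le1$.

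## 1 Introduction

A pretrained language model often generates the wrong units for an application, such as tokens when words are needed. Snæbjarnarson et al. (2026a) convert between units with a finite-state transducer and call the result a *transduced language model*. The probability $Z$ of a target prefix is then the source probability of its *precover*, the set of source strings whose image begins with that prefix. They approximate $Z$ by a breadth-first enumeration that discards light prefixes.

Snæbjarnarson et al. (2026b) remove the resulting bias by sampling the surviving prefixes without replacement (SWOR). Their main theorem states that $\mathbb E[\hat Z]=Z$ if each prune preserves weights in expectation and the run halts almost surely. Their adaptive-budget prune meets both conditions.

These guarantees do not say how close $\hat Z$ is to $Z$ or how long a run takes. For any fixed particle cap, the relative variance can be arbitrarily large. The expected cost can also be infinite, even on the one-state transducer that those authors use to illustrate halting (§4).

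We strengthen unbiasedness to a guarantee on both variance and cost. Our estimator is nonnegative, is unbiased, halts almost surely, and satisfies $\operatorname{Var}\hat Z\le\delta^2Z^2$ (Theorem 3.4). It uses the same access to the source model and the transducer as the earlier algorithm.

Its cost is governed by an explicit quantity $\Gamma$, computed from the source probabilities of the prefixes on which the transducer has not yet decided the outcome. We show that $\Gamma$ is, up to constants, the optimal cost of each individual instance (Theorem 3.5). The lower bound applies even to a competitor designed for that one source, provided that it remains accurate on the others. A single estimator cannot attain the optimum on all instances at once. We determine the smallest possible loss and show that our estimator achieves it (Theorem 3.6).

## 2 Background

The definitions of language models, precovers, and predicates follow Snæbjarnarson et al. (2026a,b). Appendix A lists the main notation.

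### 2.1 Language Models

Let $\mathcal X$ be a finite alphabet and $\varepsilon$ the empty string. Write $x\preceq w$ if $x$ is a prefix of $w$. A **source** is a distribution $p$ on $\mathcal X^*$. Its prefix probabilities and next-symbol conditionals are

$$\vec p(x)=\sum_{w\succeq x}p(w),\qquad \vec p(b\mid x)=\frac{\vec p(xb)}{\vec p(x)},\qquad \vec p(\mathrm{EOS}\mid x)=\frac{p(x)}{\vec p(x)}.$$

If $\vec p(x)=0$, the conditional puts all its mass on EOS. For a prefix-free set $S$, let $\vec p(S)=\sum_{x\in S}\vec p(x)$.

A **query** at $x$ returns the distribution $\vec p(\cdot\mid x)$. An estimator may query $x$ only after querying its proper prefixes, as in left-to-right evaluation with cached states. It has no other access to $p$. Its **cost** is its expected number of queries. Arithmetic and random draws are exact and are not charged.

### 2.2 Transduced Language Models

Fix a function $f\colon\mathcal X^*\to\mathcal Y^*$ and a target $y$. The **precover** and the target prefix probability are

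$$\mathcal P=\{x:y\preceq f(x)\},\qquad Z=Z(p)=\sum_{x\in\mathcal P}p(x).$$

**Precover predicates.** A string $x$ is a **member** if $x\in\mathcal P$. It is **live** if some $w\succeq x$ is a member, and a **cylinder** if every $w\succeq x$ is a member. These predicates are computable when $f$ is finite-state. Our estimator uses $f$ only through them, while our lower bounds allow full knowledge of $f$.

Call $x$ **open** if it is live and not a cylinder. Prefixes of open strings are open. We assume that $\varepsilon$ is open, since otherwise $Z$ is known to be $0$ or $1$ without any query.

## 3 Unbiased Estimation with Guaranteed Variance

Fix an accuracy $\delta\in(0,1/2]$ and a floor $\zeta\in[0,1]$, and set

$$z=\zeta+(1-\zeta)Z,\qquad \sigma=\delta z.$$

The case $\zeta=0$ gives relative error, and $\zeta=1$ gives additive error. A source is **admissible** if $z>0$. With a positive floor, every source is admissible.

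An estimator is **accurate** for $(f,y)$ if, on every admissible source, it halts almost surely and satisfies

- (i) $\mathbb E[\hat Z]=Z$;
- (ii) $\operatorname{Var}\hat Z\le\sigma^2$.

Let $\mathrm{OPT}(p)$ be the infimum of the costs on $p$ of all accurate estimators. Our third goal is

- (iii) a cost close to $\mathrm{OPT}(p)$ on every admissible $p$.

We first define the quantity that governs the cost (§3.1). We then analyze pruning with given thresholds (§3.2), choose the thresholds adaptively (§3.3), and state the guarantees (§3.4) and their optimality (§3.5).

### 3.1 Beam Summing over Open Prefixes

Let $U$ be the set of open prefixes with $\vec p(x)>0$, and let $U_n$ contain those of length, or *depth*, $n$. The **open mass** $T_n=\vec p(U_n)$ is nonincreasing, with $T_0=1$. It tends to zero because source strings are finite.

The **contribution** of an open prefix is

$$a(x)=\mathbf 1\{x\in\mathcal P\}\,p(x)+\sum_{b:\ xb\text{ is a cylinder}}\vec p(xb).$$

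It is known once $x$ has been queried. It equals the probability of the members whose longest open prefix is $x$. Therefore

$$Z=\sum_{x\in U}a(x),\qquad \sum_{x'\in U:\,x'\succeq x}a(x')\le\vec p(x),\qquad \sum_{x\in U:\,|x|\ge n}a(x)\le T_n. \tag{1}$$

The first identity is the quotient–remainder decomposition of Snæbjarnarson et al. (2026a), with each term assigned to the query that reveals it.

**The cost profile.** Define

$$u_n=\sum_{x\in U_n}\min\Big\{1,\frac{\vec p(x)}{\sigma}\Big\},\qquad \gamma_n=\min\Big\{u_n,\frac{T_n^2}{\sigma^2}\Big\},\qquad \Gamma=\sum_{n\ge0}\gamma_n. \tag{2}$$

Depth $n$ is **heavy** if $T_n\ge\sigma$, and then $\gamma_n=u_n\ge1$. Otherwise it is **light**, and then $u_n=T_n/\sigma<1$ and $\gamma_n=u_n^2$. The heavy depths form a finite initial segment that includes depth $0$.

### 3.2 Stochastic Pruning with Clocks

Give each complete string $w$ an independent exponential variable $E_w$ of rate $p(w)$, with $E_w=\infty$ if $p(w)=0$. The **clock** of a prefix is $e(x)=\inf_{w\succeq x}E_w$. It is exponential with rate $\vec p(x)$. Clocks are nondecreasing along a path, and the clocks of a prefix-free set are independent.

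Clocks can be drawn on demand from the root downward (Maddison et al., 2014; Kool et al., 2019). After querying $x$, draw one branch from $\vec p(\cdot\mid x)$, possibly EOS, and let it inherit $e(x)$. Every other child $xb$ receives $e(x)$ plus an independent exponential of rate $\vec p(xb)$. By memorylessness, this gives the correct joint law.

Given thresholds $0<\theta_0\le\theta_1\le\cdots$, we **keep** $x\in U$ if $e(x)\le1/\theta_{|x|}$. The kept set is prefix-closed, so a beam can enumerate it breadth-first. The beam queries each kept prefix and returns the Horvitz–Thompson sum

$$\hat Z=\sum_{x\text{ kept}}\frac{a(x)}{\pi(x)},\qquad \pi(x)=1-\exp\big(-\vec p(x)/\theta_{|x|}\big). \tag{3}$$

**Lemma 3.1 (Fixed thresholds).** *The kept set is almost surely finite, $\mathbb E[\hat Z]=Z$, and*

$$\operatorname{Var}\hat Z\le2\sum_{x\in U}\theta_{|x|}\,a(x).$$

*Proof.* See Appendix B.1. ∎

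### 3.3 Adaptive Thresholds

Lemma 3.1 suggests a threshold of order $\delta\sigma$ at heavy depths. At a light depth, matching (2) calls for a threshold near $\sigma^2/T_n$. Neither $\sigma$ nor $T_n$ is known, and following even one sample to completion can have infinite expected cost. We estimate them with two auxiliary procedures.

**The pilot.** A *trial* consists of a string drawn from $p$ and an independent coin with heads probability $\zeta$. It succeeds if the coin shows heads or the string is a member, which has probability $z$. Trials are independent, and each string is drawn only as far as the pilot's queries allow.

A trial with tails is *pending at $x$* if $x$ is its shortest prefix not yet queried by the pilot and $x$ is open. The outcome of every other started trial is known. The pilot repeats three steps.

1. Start new trials until four of the started trials are not known failures.
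2. If at least three are known successes, return $s=\delta/K$, where $K$ is the number of trials started.
3. Otherwise, query a shortest prefix at which a trial is pending.

Step 3 occurs only when at least two trials are pending. A deep query thus requires two deep trials, which produces the square in (2). The pilot need not simulate all $K$ trials one by one, since a run of trials that fail on already queried prefixes can be skipped with one geometric draw.

**Lemma 3.2 (Pilot).** *On an admissible source, the pilot halts almost surely and has cost at most $20\Gamma$. It queries each $x\in U$ with probability at most $4\vec p(x)/z$. Its output satisfies*

$$\mathbb E[s]\le\frac\sigma2,\qquad \mathbb E[s^2]\le\frac{\sigma^2}2,\qquad \mathbb E[s^{-1}]\le\frac4\sigma,\qquad \mathbb E[s^{-2}]\le\frac{20}{\sigma^2}.$$

*Proof.* See Appendix B.2. ∎

**The scouts.** A *scout* is a best-first search of $U$ with its own clocks. Its frontier starts as $\{\varepsilon\}$. Each step removes the frontier prefix with the smallest clock, queries it, and inserts its children in $U$. Let $\tau(k)$ be the clock removed at step $k$.

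We use two independent scouts. Let $R_j$ be the larger of their two values of $\tau(2^j)$, and put $v_j=2^{-j}\sum_{n<2^j}u_n$.

**Lemma 3.3 (Scouts).** *If $T_{2^j}>0$, then $R_j$ is well defined, $\mathbb E[R_j]\le2/T_{2^j}$, and $\Pr[\sigma R_j\le t]\le t^2v_j^2$ for all $t\ge1$.*

*Proof.* See Appendix B.2. ∎

**Choosing the thresholds.** Fix an integer $J\ge4$ and let $\ell_j=(J+j)(J+j+1)/J$. Then

$$\sum_{j\ge0}\frac1{\ell_j}=1,\qquad \ell_j\le\ell_{j+1}\le\tfrac32\ell_j. \tag{4}$$

At every depth with $T_n>0$, we set

$$\theta_n=\frac{\delta s}{2}+\frac{s^2}{4}\sum_{j\ge0:\ 2^j\le n}\frac{R_j}{\ell_j}. \tag{5}$$

The pilot, the two scouts, and the beam use independent randomness. Figure 1 gives the resulting algorithm.

```
def beam_clock(y, δ, ζ, J):
    s ← pilot(δ, ζ)
    θ ← δ·s/2;  total ← 0;  n ← 0
    pool ← {ε};  draw e(ε) ~ Exp(1)
    while pool is nonempty:
        if n = 2^j for some j ≥ 0:
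            resume both scouts up to step n, obtaining R_j
            θ ← θ + s²·R_j / (4·ℓ_j)
        kept ← {x in pool : e(x) ≤ 1/θ}
        pool ← ∅
        for x in kept:
            query x
            total ← total + a(x) / (1 − exp(−prefix_prob(x)/θ))
            add the children of x in U to pool, and draw their clocks
        n ← n + 1
    return total
```

**Figure 1: Beam summing with clocks.** A scout advances only when the beam needs its next value, so it never makes more queries than the beam.

### 3.4 Variance and Cost Guarantees

**Theorem 3.4 (Unbiasedness with guaranteed variance and cost).** *For every $f$, $y$, and admissible source, `beam_clock` halts almost surely and returns $\hat Z\ge0$ with*

$$\mathbb E[\hat Z]=Z,\qquad \operatorname{Var}\hat Z\le\sigma^2.$$

*For an absolute constant $C$, its cost is at most*

$$C\Big(\frac{\Gamma}{\delta}+\sum_{n\text{ light}}\ell_{\lfloor\log_2n\rfloor}\,\gamma_n\Big). \tag{6}$$

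*Its cost is also at most $25\sum_{x\in U}\min\{1,\vec p(x)/(\delta\sigma)\}$.*

*Proof.* See Appendix B.3. ∎

By the last bound, the cost is at most a constant times that of enumerating $U$ exactly. It is also at most a constant times $\sum_nT_n/(\delta^2z)$, the cost of resolving $1/(\delta^2z)$ Monte Carlo samples separately.

### 3.5 Optimality Guarantees

The next theorem identifies $\Gamma$ as the complexity of an individual instance. It includes the case $\Gamma=\infty$.

**Theorem 3.5 (The optimal cost of an instance).** *Fix any $f$, $y$, and admissible source $p$.*

*(I) On $p$, every accurate estimator queries at least $\gamma_n/250$ distinct prefixes of length $n$ in expectation, for every $n$. If $T_n\ge32\sigma$, this also holds for biased estimators that halt almost surely with mean squared error at most $\delta^2z^2$ on every admissible source.*

*(II) Some accurate estimator, depending on $p$, has cost at most $34\Gamma$ on $p$.*

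*Consequently, $\Gamma/250\le\mathrm{OPT}(p)\le34\Gamma$.*

*Proof.* See Appendix B.4. ∎

The estimator in (II) has $p$ built in and only checks that the source agrees with it. We now determine what is lost by using one estimator for all sources.

**Theorem 3.6 (The optimal competitive ratio).** *There are absolute constants $C',c'>0$ with the following properties. Let $N\ge4\log_2(1/\delta)+3$ be an integer.*

*(I) Take $J=\max\{4,\lceil\log_2N\rceil\}$. For every $f$, $y$, and admissible $p$ with $T_n=0$ for $n>N$, `beam_clock` has cost at most*

$$C'\,(1/\delta+\log N)\,\mathrm{OPT}(p).$$

*(II) For a fixed one-state transducer and one-symbol target, every accurate estimator has cost at least*

$$c'\,(1/\delta+\log N)\,\mathrm{OPT}(p)$$

*on some admissible $p$ supported on strings of length at most $N$.*

*(III) Take $J=4$ and any $f$, $y$, and admissible $p$, with no bound on length. If some accurate estimator makes $Q_n$ expected queries at depth $n$ on $p$, then `beam_clock` has cost at most $C'\sum_n\big(1/\delta+\log^2(n+2)\big)Q_n$.*

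*Proof.* See Appendix B.5. ∎

In (I), the bound $N$ is used only to tune $J$. The estimator stays accurate on sources that violate it.

### 3.6 Relation to Prior Work

The closest work is that of Snæbjarnarson et al. (2026b), from which we take the problem and the approach of reweighted stochastic beam summing. Our clocks are the exponential form of top-down Gumbel sampling (Maddison et al., 2014). Kool et al. (2019) combine that construction with the reweighting of Horvitz and Thompson (1952) in a beam of fixed width.

Goals (i) and (ii) alone can be met by inverse binomial sampling of complete strings (Haldane, 1945; Huber, 2017). That approach has infinite cost whenever $\sum_nT_n=\infty$. Our pilot is an early-stopped version of it, and the use of a pilot to calibrate a main run follows Dagum et al. (2000). Trading variance for cost by random truncation is developed by McLeish (2011) and Rhee and Glynn (2015). Our contribution is to obtain (iii) together with (i) and (ii), with matching lower bounds and no knowledge of the length distribution.

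Instance optimality is due to Fagin et al. (2003). Narayanan et al. (2024, Claim 1.8) observe that checking a guessed input costs $O(1/\delta)$ in mean estimation, against $\Omega(1/\delta^2)$ in the worst case. The same idea underlies Theorem 3.5(II) and the $1/\delta$ term in Theorem 3.6. Thorup and Wang (2025) and Bertram et al. (2026) study instance optimality for PageRank, where walk lengths are geometric and the queries are graph queries.

For autoregressive models, Re et al. (2026) reduce Monte Carlo variance with potentials, Wadhwa et al. (2025) compute deterministic probability bounds from a prefix trie, and Price et al. (2026) prove worst-case query bounds for total variation distance. Sun and Meel (2026) approximate the probability of a regular constraint in polynomial time under an explicitly given hidden Markov model, a setting that our black-box lower bounds do not cover.

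## 4 Examples

We compare the guarantees on three analytic examples. We report no experiments.

### 4.1 Almost-Sure Halting Versus Finite Cost

Take the halting example of Snæbjarnarson et al. (2026b, §3.4). The transducer erases $\mathtt a$ and maps $\mathtt b$ to $\mathtt c$, and the target is $\mathtt c$. For $\alpha>0$, let

$$p(\mathtt b)=\tfrac12,\qquad p(\mathtt a^n)=\tfrac12\big(n^{-\alpha}-(n+1)^{-\alpha}\big)\quad(n\ge1). \tag{7}$$

**Proposition 4.1 (The critical tail exponent is 1/2).**

*(I) For every $f$ and $y$, `beam_clock` has finite cost on every admissible source with $\Pr_{X\sim p}[|X|\ge n]=O(n^{-\alpha})$ for some $\alpha>1/2$.*

*(II) On the example (7) with $\alpha\le1/2$, every accurate estimator has infinite cost.*

*(III) On the example (7) with $\alpha\le1$, adaptive-budget SWOR with the live twist has infinite cost for every setting of its parameters.*

*Proof.* See Appendix B.6. ∎

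### 4.2 Variance Under a Particle Cap

Let the transducer erase $\mathtt 0$ and $\mathtt 1$ and map $\mathtt b$ to $\mathtt c$, again with target $\mathtt c$. Start from the uniform source on $\{\mathtt 0,\mathtt 1\}^d$ and replace one string $w$ by $w\mathtt b$. Then $Z=2^{-d}$.

Consider an unbiased beam-summing estimator with at most $M$ particles. The law of its pool at depth $d$ does not depend on $w$. Some choice of $w$ is therefore retained with probability at most $M2^{-d}$, and the estimate is zero unless $w$ is retained. Cauchy–Schwarz gives $\operatorname{Var}\hat Z/Z^2\ge2^d/M-1$. No fixed cap yields (ii) for relative error.

### 4.3 The Price of a Guarantee on DNA

Snæbjarnarson et al. (2026b, App. E) consider a uniform source on DNA strings of length $3t$ and a target of $t$ isoleucines, each with three codons. Here $Z=(3/64)^t$. For $k=\lfloor2t/3\rfloor$, there are $3^k$ open prefixes of length $3k$, each of probability $64^{-k}\ge Z$. With $\zeta=0$, this gives $\Gamma\ge3^k$.

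Every accurate estimator, including ours, thus has exponential cost on this source. Their fixed-width estimator is cheap and exact on it, but is inaccurate on other sources for the same transducer and target. A polynomial-cost version of (i) and (ii) here requires assumptions on the source.

## 5 Conclusion

Unbiased beam summing can meet a prescribed variance bound on every admissible source. The profile $\Gamma$ gives the least cost of this guarantee on each instance, up to an absolute constant. Our estimator attains that cost within a factor of optimal order, and it lowers the tail exponent needed for finite expected cost from $1$ to the sharp value $1/2$. We have not optimized the constants. Our estimator also treats one target prefix per run, whereas the earlier algorithm returns all positions in one pass.

## A Notation Glossary

| Notation | Meaning |
|---|---|
| $Z,\ z,\ \sigma$ | Target prefix probability, its floored value, and the allowed standard deviation |
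| $U_n,\ T_n$ | Open prefixes of length $n$ with positive probability, and their total mass |
| $a(x)$ | Contribution revealed by querying $x$ |
| $u_n,\ \gamma_n,\ \Gamma$ | Cost profile, Eq. (2) |
| $e(x),\ \theta_n,\ \pi(x)$ | Clock, threshold, and inclusion probability |
| $s,\ R_j$ | Outputs of the pilot and the scouts |
| $v_j$ | Average of $u_0,\dots,u_{2^j-1}$ |
| $\ell_j$ | Weight of the depths in $[2^j,2^{j+1})$ |

## B Proofs

### B.1 Proof for Fixed Thresholds

*Proof of Lemma 3.1.* Let $I_x$ indicate that $x$ is kept, so that

$$\mathbb E[I_x]=\pi(x)\le\min\{1,\vec p(x)/\theta_{|x|}\}. \tag{8}$$

Some prefix of length $n$ is kept with probability at most $T_n/\theta_0$, which tends to zero. The kept set is prefix-closed and the alphabet is finite, so the kept set is almost surely finite. Tonelli's theorem and (1) give $\mathbb E[\hat Z]=Z$.

If $x$ and $x'$ are incomparable, then $I_x$ and $I_{x'}$ are independent. If $x\preceq x'$, then $I_xI_{x'}=I_{x'}$, so the covariance of $I_x/\pi(x)$ and $I_{x'}/\pi(x')$ is

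$$\frac1{\pi(x)}-1=\frac1{\exp(\vec p(x)/\theta_{|x|})-1}\le\frac{\theta_{|x|}}{\vec p(x)}.$$

Expanding $\mathbb E[\hat Z^2]$ by Tonelli's theorem and using (1),

$$\operatorname{Var}\hat Z\le2\sum_{x\in U}a(x)\frac{\theta_{|x|}}{\vec p(x)}\sum_{x'\in U:\,x'\succeq x}a(x')\le2\sum_{x\in U}\theta_{|x|}a(x).\qquad∎$$

### B.2 Proofs for the Pilot and the Scouts

*Proof of Lemma 3.2.* Consider an infinite sequence of trials, and let $G_r$ be the index of the $r$th success. A trial is started only if fewer than four earlier trials are successes. So no trial after $G_4$ is started. The first $G_4$ strings have finitely many prefixes, and each pass through step 3 queries a new one. The pilot therefore halts almost surely, with $G_3\le K\le G_4$.

The four moment bounds now follow from the negative binomial identities

$$\mathbb E\frac1{G_3-1}=\frac z2,\quad \mathbb E\frac1{(G_3-1)(G_3-2)}=\frac{z^2}2,\quad \mathbb E[G_4]=\frac4z,\quad \mathbb E[G_4(G_4+1)]=\frac{20}{z^2}.$$

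The pilot queries $x$ only if $x$ is a prefix of one of the first $G_4$ strings. The event $\{i\le G_4\}$ is independent of trial $i$, so this has probability at most $\vec p(x)\,\mathbb E[G_4]=4\vec p(x)/z$. Since $z\ge\sigma$, the expected number of queries at depth $n$ is at most $4u_n$.

For a second bound, call a trial *deep* if its string has a prefix in $U_n$. This has probability $T_n$. At a query of length $n$, one trial is pending at the queried prefix and another is pending at depth at least $n$. Charge the query to this ordered pair of deep trials. Distinct queries of length $n$ have distinct first trials, so no pair is charged twice.

Let $i<i'$. If $i'\le G_4$, then the $i'-2$ trials before $i'$ other than $i$ contain at most three successes. The latter event is independent of trials $i$ and $i'$, and it has probability $\Pr[G_4\ge i'-1]$. The expected number of charged pairs is thus at most

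$$2T_n^2\sum_{i'\ge2}(i'-1)\Pr[G_4\ge i'-1]=T_n^2\,\mathbb E[G_4(G_4+1)]\le\frac{20T_n^2}{\sigma^2}.$$

Together, the two bounds give at most $20\gamma_n$ expected queries at depth $n$. ∎

*Proof of Lemma 3.3.* Let $k=2^j$ and consider one scout. The prefixes removed in its first $k$ steps have length less than $k$, and their clocks are nondecreasing.

Let $x\in U_k$ have the smallest clock. Before each of the first $k$ steps, the frontier contains a prefix of $x$. So $\tau(k)$ is defined, and $\tau(k)\le e(x)$. The smallest clock in $U_k$ is exponential with rate $T_k$, so $\mathbb E[\tau(k)]\le1/T_k$. Bounding a maximum by a sum gives $\mathbb E[R_j]\le2/T_k$.

If $\tau(k)\le t/\sigma$, then at least $k$ prefixes in $U$ of length less than $k$ have clocks at most $t/\sigma$. For $t\ge1$, the expected number of such prefixes is at most

$$\sum_{x\in U:\,|x|<k}\min\{1,t\,\vec p(x)/\sigma\}\le t\,k\,v_j.$$

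Markov's inequality gives $\Pr[\sigma\tau(k)\le t]\le tv_j$. The two scouts are independent, so $\Pr[\sigma R_j\le t]\le t^2v_j^2$. ∎

### B.3 Proof of the Variance and Cost Guarantees

*Proof of Theorem 3.4.* The thresholds (5) are functions of the pilot's trials and the scouts' clocks, whether or not the run goes deep enough to evaluate them. They are positive, nondecreasing, and independent of the beam's clocks. Lemma 3.1 therefore applies conditionally on them. The beam halts almost surely, and its conditional mean is $Z$.

The scouts reach step $2^j$ only if the pool at depth $2^j$ is nonempty. By then the beam has made at least $2^j$ queries. Each scout thus makes at most as many queries as the beam, and the whole run halts almost surely.

**Variance.** By independence and Lemmas 3.2 and 3.3, whenever $T_n>0$,

$$\mathbb E[\theta_n]\le\frac{\delta\sigma}4+\frac{\sigma^2}4\sum_{j:\,2^j\le n}\frac1{\ell_jT_{2^j}}.$$

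The conditional mean is constant, so the variance is the expected conditional variance. Using (1), (4), and $\delta Z\le\sigma$,

$$\operatorname{Var}\hat Z\le\frac{\delta\sigma Z}2+\frac{\sigma^2}2\sum_{j:\,T_{2^j}>0}\frac1{\ell_jT_{2^j}}\sum_{x\in U:\,|x|\ge2^j}a(x)\le\sigma^2.$$

**A cost bound at every depth.** Let $B_n$ be the expected number of beam queries at depth $n$. Since $\theta_n\ge\delta s/2$, we have $\mathbb E[1/\theta_n]\le8/(\delta\sigma)$. By (8),

$$B_n\le8\sum_{x\in U_n}\min\Big\{1,\frac{\vec p(x)}{\delta\sigma}\Big\}\le\frac{8u_n}\delta. \tag{9}$$

The pilot queries $x$ with probability at most $\min\{1,\vec p(x)/(\delta\sigma)\}$, because $4/z\le1/(\delta\sigma)$. Adding the pilot, the beam, and the two scouts gives the last bound of the theorem.

**A cost bound at light depths.** Put $g_j=1/\delta+\ell_j$, so that $g_j\le g_{j+1}\le\frac32g_j$. Let $\mathcal L_j$ be the set of light depths in $[2^j,2^{j+1})$. Take $n\in\mathcal L_j$ with $T_n>0$. By (5) and Lemma 3.2,

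$$\mathbb E\Big[\frac\sigma{\theta_n}\,\Big|\,R_j\Big]\le\min\Big\{\frac8\delta,\ \frac{80\ell_j}{\sigma R_j}\Big\}.$$

Lemma 3.3 gives $\Pr[\sigma R_j\le1]\le\min\{1,v_j^2\}\le v_j$. It also gives

$$\mathbb E\Big[\frac{\mathbf 1\{\sigma R_j>1\}}{\sigma R_j}\Big]\le\int_1^\infty\frac{\Pr[\sigma R_j\le t]}{t^2}\,dt\le\int_0^\infty\frac{\min\{1,t^2v_j^2\}}{t^2}\,dt=2v_j.$$

Hence $\mathbb E[\sigma/\theta_n]\le8v_j/\delta+160\ell_jv_j\le160g_jv_j$. This expectation is also at most $8/\delta$. By (8) and $T_n=\sigma u_n$,

$$B_n\le160\,u_n\min\{1/\delta,\ g_jv_j\}. \tag{10}$$

This holds trivially when $T_n=0$.

**Summing over depths.** Define

$$H=\sum_{n\text{ heavy}}u_n\ge1,\qquad \beta_j=\sum_{n\in\mathcal L_j}u_n^2,\qquad F=\sum_{j\ge0}g_j\beta_j.$$

The expression in parentheses in (6) equals $H/\delta+F$. Also define

$$\omega_j=2^{-j}\sum_{i<j}\sum_{n\in\mathcal L_i}u_n,\qquad \eta_j=\min\{1/\delta,\ g_jH2^{-j}\}.$$

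Then $v_j\le H2^{-j}+\omega_j$. By the arithmetic–geometric mean inequality,

$$u_n\min\{1/\delta,g_jv_j\}\le u_n(\eta_j+g_j\omega_j)\le g_ju_n^2+\frac{\eta_j^2}{2g_j}+\frac{g_j\omega_j^2}2.$$

Since $|\mathcal L_j|\le2^j$, summing (10) gives

$$\frac1{160}\sum_{n\text{ light}}B_n\le F+\frac12\sum_j\frac{2^j\eta_j^2}{g_j}+\frac12\sum_j2^jg_j\omega_j^2. \tag{11}$$

For the first sum on the right, let $r_j=2^j/(\delta g_jH)$. Its $j$th term is $(H/\delta)\min\{r_j,1/r_j\}$. Since $r_{j+1}\ge\frac43r_j$, two geometric series bound the sum by $8H/\delta$.

For the second sum, Cauchy–Schwarz gives $\sum_{n\in\mathcal L_i}u_n\le2^{i/2}\sqrt{\beta_i}$. With $g_j\le(3/2)^{j-i}g_i$, we obtain

$$\sqrt{2^jg_j}\;\omega_j\le\sum_{i<j}(3/4)^{(j-i)/2}\sqrt{g_i\beta_i}.$$

Young's convolution inequality bounds the second sum by $\big(\sum_{k\ge1}(3/4)^{k/2}\big)^2F\le42F$.

By (9) and (11), the beam has cost at most

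$$8H/\delta+160\,(22F+4H/\delta)\le3520\,(H/\delta+F).$$

The scouts add at most twice this amount, and the pilot adds at most $20\Gamma\le10\Gamma/\delta$. This proves (6) with $C=11000$. ∎

### B.4 Proof for the Optimal Cost of an Instance

Unless another source is indicated, all quantities refer to $p$.

*Proof of Theorem 3.5(I).* We use a two-point argument in the manner of Chapman and Robbins (1951). Take a nonempty $S\subseteq U_n$, and write $m=\vec p(S)$ and $r=m/\sigma$. Let $h$ be the probability that the estimator, run on $p$, queries an element of $S$.

**An alternative source.** Each $x\in S$ is open, so it has extensions $x^+\in\mathcal P$ and $x^-\notin\mathcal P$. Form $p^\pm$ from $p$ by moving all the mass of the strings extending $x$ to $x^\pm$, for every $x\in S$. Then $Z(p^+)-Z(p^-)=m$. One of the two sources $q=(p+p^\pm)/2$ therefore satisfies

$$\Delta:=|Z(q)-Z(p)|\ge m/4.$$

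This source is admissible because $q\ge p/2$, and $\sigma(q)\le\sigma+\Delta/2$. Its conditionals agree with those of $p$ at every string that has no prefix in $S$.

Run the estimator on $p$ and on $q$ with the same randomness. A string can be queried only after its prefixes. So the outputs $\hat Z_p$ and $\hat Z_q$ are equal unless the run on $p$ queries an element of $S$.

**The probability of querying $S$.** If the estimator is accurate, then $D=\hat Z_q-\hat Z_p$ has mean $\pm\Delta$ and standard deviation at most $2\sigma+\Delta/2$. It vanishes outside an event of probability $h$. By Cauchy–Schwarz,

$$\Delta^2\le h\,\mathbb E[D^2]\le h\big(\Delta^2+(2\sigma+\Delta/2)^2\big).$$

Since $2\sigma/\Delta\le8/r$,

$$h\ge\frac1{1+(8/r+1/2)^2}\ge\frac{\min\{1,r^2\}}{74}. \tag{12}$$

Suppose instead that only the mean squared error is bounded. When the outputs agree, $\Delta\le|\hat Z_p-Z(p)|+|\hat Z_q-Z(q)|$. Taking $L^2$ norms gives $\Delta\sqrt{1-h}\le2\sigma+\Delta/2$. Thus

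$$h\ge7/16\qquad\text{whenever }r\ge32. \tag{13}$$

**Counting queries.** At a light depth with $T_n>0$, apply (12) to $S=U_n$. This gives at least $\gamma_n/74$ expected queries. If $T_n=0$, there is nothing to prove.

Now suppose $T_n\ge\kappa\sigma$, where $\kappa=1$ for accurate estimators and $\kappa=32$ for biased ones. Put each prefix in $U_n$ of mass at least $\kappa\sigma$ in its own group. Pack the others greedily into groups of mass in $[\kappa\sigma,2\kappa\sigma)$, leaving a remainder of mass less than $\kappa\sigma$.

This gives $k\ge1$ disjoint groups. Each contributes at most $2\kappa$ to $u_n$, and the remainder contributes at most $\kappa$. So $k\ge u_n/(3\kappa)$. Applying (12) or (13) to each group gives at least $u_n/222$ or $7u_n/1536$ expected queries, respectively. Both are at least $\gamma_n/250$. ∎

*Proof of Theorem 3.5(II).* We construct a cheap test for disagreement with $p$, then correct for the chance that it misses a disagreement.

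**The test.** Let $d$ be the number of heavy depths, so $d\le\Gamma$. Put

$$\lambda_n=\frac{32\min\{\sigma,T_n\}}{\sigma^2},\qquad z'=\zeta+(1-\zeta)\sum_{x\in U:\,|x|<d}a(x).$$

By (1), $z'\ge z-T_d\ge z-\sigma\ge z/2$. Using the built-in description of $p$, draw three independent subsets of $U$.

- $V_0=\{x\in U:e(x)\le\lambda_{|x|}\}$, with clocks drawn for $p$.
- Each of $V_1$ and $V_2$ is empty with probability $\zeta/z'$. For each $x\in U$ with $|x|<d$, it is the set of prefixes of $x$ with probability $(1-\zeta)a(x)/z'$.

Since $\lambda_n$ is nonincreasing, $V_0$ is prefix-closed, and it is almost surely finite as in Lemma 3.1. Its expected size at depth $n$ is at most $\sum_{x\in U_n}\min\{1,\lambda_n\vec p(x)\}\le32\gamma_n$. Also $|V_1|,|V_2|\le d$.

A test queries the actual source on $V_0\cup V_1\cup V_2$. It *fires* if some answer differs from the conditional of $p$. Its cost is at most $34\Gamma$.

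**The estimator.** Run one test. If it does not fire, set $L=0$. If it fires, run further independent tests until one of them fires, and let $L$ be the number of further tests. Return

$$Z(p)+\sum_{i=1}^L\big(Y_i-Z(p)\big),$$

where the $Y_i$ are independent runs of `beam_clock` on the actual source, with accuracy $\delta/2$. On $p$, the first test never fires, so the cost is at most $34\Gamma$. It remains to prove accuracy on an arbitrary admissible source $q$.

**Locating the disagreement.** Let $S$ be the set of prefix-minimal elements of $U$ at which the conditionals of $p$ and $q$ differ. Then $m:=\vec p(S)=\vec q(S)$.

Call an open string *clean* if none of its prefixes, including itself, lies in $S$. Along the path to a clean string, the two sources have equal conditionals for as long as their common prefix probability is positive. So a clean string has the same contribution under both sources. By (1), the other contributions sum to a value in $[0,m]$ under each source. Hence $|Z(q)-Z(p)|\le m$.

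If $S$ is empty, no test fires and the output is exactly $Z(q)$. Assume now that $S$ is nonempty, and let $r=m/\sigma$. A test fires exactly when one of its three sets meets $S$.

**The probability of a miss.** The set $S$ is prefix-free, so $V_0$ misses it with probability $e^{-\Lambda}$, where $\Lambda=\sum_{x\in S}\vec p(x)\lambda_{|x|}$. Let $m_n$ be the mass of the elements of $S$ of length at least $n$. Then $m_0=m$, $m_n\le T_n$, and $m_n\to0$. Therefore

$$\Lambda\ge\frac{32}{\sigma^2}\sum_n(m_n-m_{n+1})\min\{\sigma,m_n\}\ge\frac{32}{\sigma^2}\int_0^m\min\{\sigma,t\}\,dt\ge16\min\{r^2,r\}.$$

It follows that $e^\Lambda-1\ge\max\{\Lambda,\Lambda^2/2\}\ge16r^2$.

The set $V_1$ misses $S$ only if it is empty or ends at a clean string. This has probability at most $z(q)/z'\le2z(q)/z$, and the same holds for $V_2$. So the firing probability $\phi$ satisfies

$$\phi\ge1-e^{-\Lambda}>0,\qquad 1-\phi\le4e^{-\Lambda}\,\frac{z(q)^2}{z^2}.$$

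**Accuracy.** Since $\phi>0$, the estimator halts almost surely. The variable $L$ is zero with probability $1-\phi$ and is otherwise geometric with mean $1/\phi$. So $\mathbb E[L]=1$, and

$$\operatorname{Var}L=\frac{2(1-\phi)}\phi\le\frac{8z(q)^2}{z^2(e^\Lambda-1)}\le\frac{z(q)^2}{2z^2r^2}.$$

The $Y_i$ are independent of $L$, so the output has mean $Z(q)$. Using $m=r\delta z$, its variance is

$$\operatorname{Var}Y_1+\big(Z(q)-Z(p)\big)^2\operatorname{Var}L\le\frac{\delta^2z(q)^2}4+\frac{\delta^2z(q)^2}2\le\sigma(q)^2.\qquad∎$$

### B.5 Proof for the Competitive Ratio

*Proof of Theorem 3.6(I) and (III).* In (I), only indices $j\le J$ contribute to (6), and these have $\ell_j\le4J+2$. Combine this with $\Gamma\le250\,\mathrm{OPT}(p)$. In (III), use $\ell_{\lfloor\log_2n\rfloor}=O(\log^2(n+2))$ and $\gamma_n\le250Q_n$. ∎

For (II), we use the transducer and target of §4.2. The open strings are exactly those in $\{\mathtt 0,\mathtt 1\}^*$.

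Choose distinct nonempty open strings $x_1,\dots,x_k$ and numbers $c_i>0$ with $\sum_ic_i\le1/4$ and $\sum_ic_i^2\le\delta^2$. For $\xi\in\{-1,1\}^k$, the source $p_\xi$ puts mass $2c_i$ on $x_i\mathtt b$ if $\xi_i=1$ and on $x_i$ if $\xi_i=-1$. It puts the remaining mass on $\mathtt b$. Thus

$$Z(p_\xi)=Z_0+\sum_ic_i\xi_i\ge\tfrac12,\qquad Z_0=1-\sum_ic_i,$$

and $\delta/2\le\sigma\le\delta$. The prefix probabilities of open strings do not depend on $\xi$. The only query whose answer depends on $\xi_i$ is the query at $x_i$.

The next lemma is an adaptive form of the variance bound of Godambe and Joshi (1965). Its proof uses the orthogonality of queried bits, as in O'Donnell and Servedio (2007).

**Lemma B.1 (Hidden signs).** *Run an accurate estimator on $p_\xi$ with $\xi$ uniform, and let $h_i$ be the probability that it queries $x_i$. Then $h_i>0$ and $\sum_ic_i^2/h_i\le2\delta^2$.*

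*Proof.* Let $I_i$ indicate that $x_i$ is queried, and let $Y=\hat Z-Z_0$. With the estimator's randomness and the other signs fixed, the run does not depend on $\xi_i$ until the query at $x_i$ is answered. We use this twice.

First, $Y(1-I_i)$ does not depend on $\xi_i$. So $\mathbb E[Y\xi_iI_i]=\mathbb E[Y\xi_i]=c_i$, by unbiasedness. In particular, $h_i>0$.

Second, for $i\ne i'$, the event that both strings are queried and $x_i$ comes first does not depend on $\xi_{i'}$. It therefore contributes zero to $\mathbb E[\xi_iI_i\,\xi_{i'}I_{i'}]$, as does the opposite order. So the variables $\xi_iI_i$ are orthogonal, with squared norms $h_i$.

Bessel's inequality gives $\sum_ic_i^2/h_i\le\mathbb E[Y^2]\le\delta^2+\sum_ic_i^2\le2\delta^2$. ∎

*Proof of Theorem 3.6(II).* We apply Lemma B.1 to two families.

**A wide family.** Let $d=\lceil2\log_2(1/\delta)\rceil\ge2$ and $k=2^d$. Take the strings $w\mathtt 0^d$ for $w\in\{\mathtt 0,\mathtt 1\}^d$, each with $c_i=1/(4k)$. Then $\sum_ic_i=1/4$ and $\sum_ic_i^2\le\delta^2/16$. All source strings have length at most $2d+1\le N$.

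Cauchy–Schwarz and Lemma B.1 give $1/16=(\sum_ic_i)^2\le2\delta^2\sum_ih_i$. Querying $x_i$ requires at least $d$ queries that are not prefixes of any other $x_{i'}$. The cost averaged over $\xi$ is thus at least $d/(32\delta^2)$.

On the other hand, $\gamma_n\le1/\sigma\le2/\delta$ at each of the $2d+1$ nonempty depths. So $\Gamma\le5d/\delta$ for every $\xi$. Some source in this family has cost at least $\Gamma/(160\delta)$.

**A deep family.** Let $k=\lfloor\log_2(N-1)\rfloor$. Since $N\ge7$, we have $k\ge\frac12\log_2N$. For $1\le j\le k$, take $x_j=\mathtt 0^{2^j}$ and $c_j=\delta2^{-j/2}/5$. Then $\sum_jc_j\le(1+\sqrt2)/10<1/4$ and $\sum_jc_j^2\le\delta^2/25$. All source strings have length at most $2^k+1\le N$.

Querying $x_j$ requires a query at every depth in $(2^{j-1},2^j]$. So the average cost is at least $\frac12\sum_j2^jh_j$. Cauchy–Schwarz and Lemma B.1 give

$$\frac{\delta^2k^2}{25}=\Big(\sum_jc_j2^{j/2}\Big)^2\le2\delta^2\sum_j2^jh_j.$$

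The average cost is therefore at least $k^2/100$.

For $1\le n\le2^k$, let $j\ge1$ be least with $n\le2^j$. Then $T_n=\sum_{i\ge j}2c_i\le1.4\,\delta\,2^{-j/2}$, so $\gamma_n\le T_n^2/\sigma^2\le8\cdot2^{-j}$. At most $2^j$ depths share the index $j$, and $\gamma_0=1$. Hence $\Gamma\le9k$ for every $\xi$. Some source in this family has cost at least $k\Gamma/900\ge\Gamma\log_2N/1800$.

One of the two families thus contains a source with cost at least $(1/\delta+\log_2N)\,\Gamma/2000$. Theorem 3.5(II) gives $\Gamma\ge\mathrm{OPT}(p)/34$, which completes the proof. ∎

### B.6 Proof for the Tail Exponent

*Proof of Proposition 4.1.* (I) We have $\gamma_n\le T_n^2/\sigma^2=O(n^{-2\alpha})$. The series $\sum_nn^{-2\alpha}\log^2(n+2)$ converges for $\alpha>1/2$, so (6) is finite.

(II) Here $T_n=n^{-\alpha}/2$ for $n\ge1$. Thus $\gamma_n=n^{-2\alpha}/(4\sigma^2)$ for all large $n$, and $\Gamma=\infty$. Apply Theorem 3.5(I).

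(III) We recall the prune of Snæbjarnarson et al. (2026b, §3.4) at the first target position. Its parameters are an integer $M\ge1$, a scale $\rho\in(0,1]$, and a halting constant $\epsilon_0>0$. Let the pool have weights $w_i$ with total $W>0$, let $A$ be the running estimate, and put $A'=\max\{A,\epsilon_0\}$. The prune computes

$$\mu=\sum_i\min\Big\{1,\frac{Mw_i}{\rho(A'+W)}\Big\}.$$

If $\mu\ge1/2$, it returns a pool of total weight $W$. If $\mu<1/2$, it returns either the empty pool or a pool of total weight $W/\mu$. Those authors prove that the expected weight of each prefix in the pool equals its weight in the unpruned run (their §§3.3–3.4).

When $\mu<1/2$, no term is capped, so $\mu\ge W/(A'+W)$. This implies $W<A'$ and $W/\mu\le A'+W<2A'$. Each prune therefore returns total weight at most $\max\{W,2A'\}$. Extending the pool does not increase its total weight.

At the first prune, $A=0$ and $W=1$. The resulting weights are at most $W_*:=\max\{1,2\epsilon_0\}$. Under (7), only the prefix $\mathtt b$ adds positive weight to $A$. Hence $A'\le W_*$ throughout, and every weight is at most $2W_*$.

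The expected weight of $\mathtt a^n$ is $n^{-\alpha}/2$. This prefix is therefore retained and queried with probability at least $n^{-\alpha}/(4W_*)$. The sum of these probabilities diverges for $\alpha\le1$. ∎
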